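# THE ASYMPTOTIC MINIMAX $L_1$ RISK IN ESTIMATING A BOUNDED UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We ask how small the $L_1$ error in estimating a unimodal density can be made when the mode is unknown and no smoothness is assumed. For a known mode, Robertson [16] expressed the maximum likelihood estimate as a conditional expectation given a σ-lattice. Wegman [18] inserted an estimated mode, found what the estimate converges to when that mode is wrong, and showed that many continuous unimodal modifications are consistent. Consistency does not choose among such estimates. We construct a continuous unimodal estimate whose maximal risk is asymptotically the smallest possible, constant included.

Let $\mathcal U(H,L)$ be the class of unimodal densities on $[0,L]$ bounded by $H$, and let $\mathcal D(H,L)$ consist of its nonincreasing members. Birgé [2] enclosed the minimax risk over $\mathcal U(H,L)$ between two multiples of $\{\log(1+HL)/n\}^{1/3}$ whose ratio is below 44. For $\mathcal D(H,L)$ the ratio is 10; see [2], [3] and the recent survey [17, Theorem 2.5]. Birgé [4] also showed that ignorance of the mode adds only a lower order term to the risk of the maximum likelihood estimate. Exact constants are known under squared error for smoothness classes, from Pinsker [14] and Donoho and Johnstone [9], and Efromovich [10] treats smooth monotone densities. I know of no such result for a class defined by shape and bounds alone.

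Throughout, $\|\cdot\|$ is the $L_1$ norm on the line. A density is unimodal at $M$ if it is nondecreasing to the left of $M$ and nonincreasing to the right; we take upper semicontinuous versions. An *estimate* $g_n$ is a probability density depending measurably on $n$ independent observations from $f$. Its risk is $R(g_n,f)=E\|g_n-f\|$.

DEFINITION 1.1. $\mathcal E_A$ is the class of unimodal densities with $f(x)\le A(1+|x|)^{-3}$ for all $x$. For any unimodal $f$, with $f'$ its almost everywhere derivative,
$$J(f)=\int |ff'|^{1/3}.$$

We prove the following for a universal constant $\kappa$ and a single continuous unimodal estimate $f_n^*$, which uses none of $M,A,H,L$.

(a) At every $f\in\bigcup_A\mathcal E_A$ the local asymptotic minimax risk is $\kappa J(f)n^{-1/3}$, and $f_n^*$ attains it.

(b) For fixed $H,L$ with $HL>1$, the minimax risks over $\mathcal D(H,L)$ and $\mathcal U(H,L)$ are asymptotic to $\kappa\Psi(HL)n^{-1/3}$ and $2^{1/3}\kappa\Psi(HL)n^{-1/3}$, where
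$$\Psi(c)^3=\min_{t>-1}\ \frac{(c+t)^2}{t^2}\Big\{\log(1+t)-\frac t{1+t}\Big\}. \tag{1.1}$$
The expression at $t=0$ is defined by continuity. Again $f_n^*$ attains both.

(c) At every fixed $f\in\bigcup_A\mathcal E_A$, the risk of $f_n^*$ is $o(n^{-1/3})$.

For comparison, let $f$ be a decreasing density on $[0,1]$ with $f$ and $|f'|$ bounded away from zero and $f''$ bounded. The error of the maximum likelihood estimate with known mode, multiplied by $n^{1/3}$, then tends in probability to a positive multiple of $J(f)$ [11]. So the ratio of the risk of $f_n^*$ to that of maximum likelihood tends to zero there, and by (a) nothing is lost in local maximal risk. Brown, Low and Zhao [5] found superefficiency at every point in Sobolev classes. In pointwise isotonic estimation, the gain from sample splitting does inflate the maximal risk [1].

The constant $\kappa$ is defined through a Gaussian problem, as is the constant in [9]. We show that $0.31<\kappa<0.99$ and that bounded Gaussian problems approximate it at a polynomial rate, but we have no closed form for it. The estimate $f_n^*$ shows what is attainable and is not proposed for computation.

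The use of product priors and of the minimax theorem follows [2], [9] and [14]. Localizing by a pilot sample before a Gaussian approximation is a device used by Nussbaum [13].

**2. A Gaussian problem.** For $-1\le s\le1$ put $\ell_s(x)=|x|+sx$. This function is nonnegative, convex, subadditive and at most $2|x|$. If $f$ and $g$ are densities, then $\int\ell_s(g-f)=\|g-f\|$ for every $s$. Thus $s$ serves as a Lagrange multiplier for the requirement that an estimate have mass one.

DEFINITION 2.1. Let $\Theta(v)$ be the set of nondecreasing $\theta:[0,1]\to[0,v]$. Observe $dY=\theta\,dt+dW$ on $[0,1]$, with $W$ a standard Brownian motion. Put
$$\rho_s(v)=\inf_{\hat\theta}\sup_{\theta\in\Theta(v)}E\int_0^1\ell_s(\hat\theta-\theta),\qquad \kappa_s=\sup_{v>0}\frac{\rho_s(v)}{v^{1/3}},\qquad \kappa=\sup_{|s|\le1}\kappa_s .$$

We may restrict $\hat\theta$ to functions with values in $[0,v]$. These form a convex, compact and metrizable set in the weak topology of $L_2$. On this set the loss is bounded, convex and lower semicontinuous, and the model is dominated. The minimax theorem [12, Chapter 2] therefore shows that $\rho_s(v)$ is attained, and that it is the supremum of the Bayes risks of finitely supported priors. By Jensen's inequality, randomization does not lower it.

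Suppose more generally that a signal on an interval of length $h$ is monotone in a known direction and takes values in a known interval of length $V$. Let it be observed in white noise of variance $\gamma$ per unit length. By a change of scale, the minimax risk is
$$h\sigma\rho_s(V/\sigma)\le\kappa\,(h^2\gamma V)^{1/3},\qquad \sigma=(\gamma/h)^{1/2}. \tag{2.1}$$

LEMMA 2.1. *For each $s$, $\rho_s(v)v^{-1/3}\to\kappa_s$ as $v\to\infty$. Moreover $0.31<\kappa_0\le\kappa\le(3/\pi)^{1/3}$.*

PROOF. Cut $[0,1]$ into $j$ equal parts, and confine $\theta$ on the $i$th part to $[(i-1)j^{1/2}v,\ ij^{1/2}v]$. Taking independent, nearly least favorable priors on the parts and using (2.1), we get $\rho_s(j^{3/2}v)\ge j^{1/2}\rho_s(v)$. Since $\rho_s$ is nondecreasing,
$$\liminf_{w\to\infty}\rho_s(w)w^{-1/3}\ge\rho_s(v)v^{-1/3}$$
for every $v$. This proves the first assertion.

The prior with equal mass at $\theta\equiv0$ and $\theta\equiv v$ gives $\rho_0(v)\ge v\Phi(-v/2)$, where $\Phi$ is the normal distribution function. The choice $v=1.14$ gives $\kappa_0>0.31$.

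For the upper bound, extend $\theta$ by $0$ on the left and $v$ on the right, and simulate $Y$ there. Smooth $dY$ with the kernel $w^{-1}(1-|x|/w)_+$. The bias has integral zero over the line and $L_1$ norm at most $vw/3$. The noise is centered normal with variance $2/(3w)$. Hence
$$\rho_s(v)\le\min_{w>0}\{vw/3+(4/(3\pi w))^{1/2}\}=(3v/\pi)^{1/3}.\qquad∎$$

The next lemma is not used later. It shows how well bounded problems determine $\kappa$, and its proof contains the idea of Section 3 in a simpler setting.

LEMMA 2.2. *Let $\kappa(v)$ be the supremum of $\rho_s(w)w^{-1/3}$ over $|s|\le1$ and $0<w\le v$. There is an absolute constant $C$ such that $0\le\kappa-\kappa(v)\le Cv^{-1/7}$ for $v\ge1$.*

PROOF. Fix an integer $k\ge2$, let $T$ be a multiple of $h=k^3$, and observe a nondecreasing $\theta:[0,T]\to[0,T]$ in unit white noise. By adding and subtracting multiples of an independent noise, form two independent observations with noise variances $k$ and $k/(k-1)$. Cut $[0,T]$ into blocks $B$ of length $h$. If $V_B$ is the oscillation of $\theta$ on $B$, then $\sum V_B\le T$.

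In each block let $p,p'$ be the averages of the first observation over the two end pieces of length $1/k$. They have standard deviation $k$. Using them as estimates on those pieces costs at most $2V_B/k+4$.

On the rest of $B$ use the second observation. Consider the interval $[\min(p,p')-k^2,\ \max(p,p')+k^2]$, and let $W_B$ be its length. Then $\sum EW_B\le T(1+3/k)$.

If $W_B\le k^5$, use the minimax rule for this range. When $p$ and $p'$ are both within $k^2$ of their means, the range is correct, and the conditional risk is at most $\kappa(k^7)\{h^2W_Bk/(k-1)\}^{1/3}$. The contrary event has probability at most $4e^{-k^2/2}$. On it the pointwise error is at most $V_B+k^2+|p-Ep|+|p'-Ep'|$, so it contributes at most $C(V_B+1)/k$.

If $W_B>k^5$, use averages over pieces of length $1/k$, at a cost of at most $2V_B/k+Chk^{1/2}$. The expected number of such blocks is at most $3Tk^{-5}$.

By concavity of the cube root, the total risk is at most $T\{\kappa(k^7)+C/k\}$. The minimax risk is $T^{1/2}\rho_s(T^{3/2})$. Letting $T\to\infty$ gives $\kappa_s\le\kappa(k^7)+C/k$. ∎

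**3. An estimate of the density.** In Sections 3 to 5, $C$ and $c$ denote positive constants depending only on $A$, and $n$ is sufficiently large depending only on $A$. The estimates of Sections 3 and 4 are randomized. The randomization is removed in Section 5.

For $h>0$ let $B$ range over the intervals $(jh,(j+1)h)$. Let $\omega_B$ be half the oscillation of $f^2$ on $B$, and put
$$J_h(f)=\sum_B(h^2\omega_B)^{1/3}.$$

LEMMA 3.1. *$J_h(f)\le C$ for $f\in\mathcal E_A$ and $h\le1$. If $f_n,f\in\mathcal E_A$, $\|f_n-f\|\to0$ and $h_n\to0$, then $\limsup J_{h_n}(f_n)\le J(f)$.*

PROOF. By Hölder's inequality, the terms for which $B$ meets an interval $I$ sum to at most
$$(|I|+2h)^{2/3}\{\tfrac12\operatorname{var}(f^2;I^h)\}^{1/3}, \tag{3.1}$$
where $I^h$ is $I$ enlarged by $h$ at each end and var denotes total variation. For $I=\pm[2^i,2^{i+1}]$ this is at most $C2^{-4i/3}$. So $J_h(f)\le C$, and the region $|x|>R$ contributes at most $CR^{-4/3}$.

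Pass to a subsequence realizing the upper limit along which modes of $f_n$ converge to some $M'\in[-\infty,\infty]$. Cover $[-R,R]$ by a grid of mesh $\delta$ whose points differ from $M'$ and are continuity points of $f$. By (3.1), a cell containing $M'$ contributes at most $C\delta^{2/3}$ in the limit.

Near any other cell $[x,y]$ the $f_n$ are eventually monotone, so they converge to $f$ at its continuity points. The bound (3.1) for that cell therefore tends to
$$\delta\,\{|f^2(y)-f^2(x)|/(2\delta)\}^{1/3}.$$
The sum of these limits is the integral of a step function. As $\delta\to0$ this function tends almost everywhere to $|ff'|^{1/3}$. Its cube has bounded integral, so it is uniformly integrable. Let $\delta\to0$ and then $R\to\infty$. ∎

We now describe the estimate. Let $u=n^{-1/3}$, and let $k$ be the largest power of two not exceeding $n^{1/200}$, so that
$$u\le k^{-66}. \tag{3.2}$$
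No attempt is made to optimize exponents. Starting from the origin, partition the line in three nested ways: into *bins* of length $b=u/k$, *cells* of length $k^2u$, and *blocks* of length $h=k^{11}u$. Put $\tau=k^2u$.

Let $\mu_i$ be the average of $f$ on bin $i$, let $\bar f$ be the corresponding step function, and let $V_B$ be the range of the $\mu_i$ in block $B$. For $f\in\mathcal E_A$ the sequence $\mu_i$ is unimodal, and
$$\sum_BV_B\le2A,\qquad\|f-\bar f\|\le2Au/k. \tag{3.3}$$

Draw independent Poisson numbers with means $n/k$ and $n_1=(1-2/k)n$, and take disjoint subsamples of these sizes. If their sum exceeds $n$, or if $k<4$, return a fixed density. For large $n$ this happens with probability at most $k^2/n$. Since the loss is at most 2, we may argue as if the subsamples were independent Poisson processes with intensities $(n/k)f$ and $n_1f$. Call them the *pilot* and *main* samples.

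Let $p_i$ be the pilot count in bin $i$ divided by $bn/k$. Let $p_B$ be the minimum and $W_B$ the range of the $p_i$ in $B$. For each $s\in\{-1,-1+1/k,\dots,1\}$ define a function $g_s\ge0$ block by block.

1. Call $B$ *rough* if $p_B<k^{-9}$ or $W_B>k^{13}u$. On each bin of such a block, $g_s$ is the main count divided by $n_1b$.

2. Call $B$ *flat* if it is not rough and $W_B\le4\tau$. On each cell of such a block, $g_s$ is the main count divided by $n_1k^2u$.

3. Call the remaining blocks *regular*, and put $a_B=p_B-\tau$. Add an independent uniform variable on $(-\frac12,\frac12)$ to each main bin count and divide by $n_1b$. Treat the results as the bin averages of an observation in white noise of variance $\gamma=a_B/n_1$, and complete the path by independent Brownian bridges. Let $g_s$ be the output of the minimax rule in (2.1) for the loss $\ell_s$ and the range $[a_B,\ a_B+W_B+2\tau]$. The direction is that from the first to the last $p_i$ in $B$.

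The $g_s$ need not have mass one, and rescaling one of them could spoil the constant. Put $d_s=\int g_s-1$ and define a density $g$ as follows.

- If $d_1\ge0$, normalize $g_1$.
- Otherwise, if $d_{-1}\le0$, add to $g_{-1}$ a fixed density multiplied by $|d_{-1}|$.
- Otherwise take the first adjacent pair $s<s'$ with $d_s>0\ge d_{s'}$, and let $g=\alpha g_s+(1-\alpha)g_{s'}$, where $\alpha d_s+(1-\alpha)d_{s'}=0$.

LEMMA 3.2. *For any density $f$, if $r=\max_s\int\ell_s(g_s-f)$, then $\|g-f\|\le(1+1/k)r$.*

PROOF. For every $s$ in the grid, $\|g_s-f\|+sd_s\le r$. In the first two cases the triangle inequality gives $\|g-f\|\le r$. In the third,
$$\|g-f\|\le r-\alpha sd_s-(1-\alpha)s'd_{s'}=r+\alpha d_s/k .$$
If $s\ge0$, then $d_s\le\|g_s-f\|\le r$. If $s<0$, then $s'\le0$, and $\alpha d_s\le|d_{s'}|\le\|g_{s'}-f\|\le r$. ∎

THEOREM 3.1. *Uniformly in $f\in\mathcal E_A$,*
$$E\big(\|g-f\|-\kappa uJ_h(f)\big)_+\le Cu/k .$$

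PROOF. Let $\Omega_n$ be the event that $|p_i-\mu_i|\le\tau$ for all $i$. A pilot count has mean at most $A/(ku)^2$, and the deviation allowed it is $1/u$. By Bernstein's inequality a given bin fails with probability at most $2e^{-ck^2}$. Only polynomially many bins meet $[-n,n]$. In the others $\mu_i\le\tau$, and they are all empty except with probability $C/n$. Thus $P(\Omega_n^c)\le C/n$.

Condition from now on on a pilot sample in $\Omega_n$, so that $|W_B-V_B|\le2\tau$. On flat and regular blocks every $\mu_i$ exceeds $k^{-9}/2$. These blocks therefore lie in $|x|\le Ck^3$, and there are at most $Ck^{-8}/u$ of them.

*Rough blocks.* On these, $E|g_s-\bar f|\le Ck^{1/2}u\bar f^{1/2}$ pointwise. By (3.3), the blocks with $W_B>k^{13}u$ have total length at most $Ck^{-2}$. On the other rough blocks $\bar f\le2k^{-9}$, and
$$\int\min\{k^{-9/2},(1+|x|)^{-3/2}\}\,dx\le Ck^{-3/2}.$$
So the rough blocks contribute at most $Cu/k$ to $E\|g_s-\bar f\|$.

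*Flat blocks.* The random part of the error contributes at most $C(nk^2u)^{-1/2}=Cu/k$. The integrated bias relative to $\bar f$ is at most $2k^2uV_B\le12k^4u^2$ on each block, and so at most $Cu/k^4$ in all.

*Regular blocks.* Both $g_s$ and $\bar f$ take values in $[a_B,\ a_B+W_B+2\tau]$. Hence
$$0\le L_{B,s}:=\int_B\ell_s(g_s-\bar f)\le4k^{24}u^2. \tag{3.4}$$
This disposes of the block containing the mode. On any other regular block the $\mu_i$ are monotone and $V_B>2\tau$, so the pilot sample gives the correct direction.

A Poisson variable of mean $\lambda\ge1$, plus an independent uniform variable on $(-\frac12,\frac12)$, is within $C\lambda^{-1/2}$ of $N(\lambda,\lambda)$ in total variation. This is a consequence of Stirling's formula; see [15]. Multiplying a normal variance by $1+x$, $x\ge0$, moves the law by at most $Cx$. A block has $k^{12}$ bins. So the path used in step 3 differs in total variation from a true white noise observation of $\bar f$ by at most
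$$Ck^{12}\{(n_1bk^{-9})^{-1/2}+k^{13}u\cdot k^9\}\le Ck^{34}u .$$
From (2.1) and (3.4),
$$EL_{B,s}\le\kappa\{h^2a_B(V_B+4\tau)/n_1\}^{1/3}+Ck^{58}u^3 .$$
By (3.2) the last terms sum to at most $Ck^{50}u^2\le Cu/k$. Since $a_B$ is at most the least $\mu_i$ in $B$, we have $a_BV_B\le\omega_B$ and $\sum ha_B\le1$. Hölder's inequality then gives
$$\sum(h^2a_B\tau)^{1/3}=k^{-3}\sum ha_B^{1/3}\le k^{-3}(Ck^3)^{2/3}\le C/k .$$
Using Lemma 3.1 to replace $n_1$ by $n$, we obtain for every $s$
$$E\sum_BL_{B,s}\le\kappa uJ_h(f)+Cu/k. \tag{3.5}$$

The terms of this sum are conditionally independent, so by (3.4) its variance is at most $Ck^{40}u^3$. The largest deviation from the mean among the $2k+1$ values of $s$ thus has expectation at most $Ck^{21}u^{3/2}\le Cu/k$.

On rough and flat blocks $g_s$ does not depend on $s$. Combining the three kinds of block with (3.3) gives $E(r-\kappa uJ_h(f))_+\le Cu/k$. Lemmas 3.1 and 3.2 complete the proof. ∎

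**4. Improvement at a fixed density.** A fixed unimodal density is nearly linear on most short intervals, so piecewise linear estimates eventually do better than $n^{-1/3}$. To use them without raising the maximal risk, we need a bound on their error which can be computed from the sample.

Let $\mathcal P_m$ be the class of densities which are linear on each of at most $m$ intervals and vanish elsewhere.

LEMMA 4.1. *For fixed $f\in\mathcal E_A$, the $L_1$ distance from $f$ to $\mathcal P_m$ is $o(1/m)$.*

PROOF. Let $R$ be a power of two. Divide $[-R,R]$ into intervals of length $\delta$, and the rest of the line into the intervals $\pm[2^i,2^{i+1}]$. On each inner interval subtract from $f$ its chord; on the outer ones subtract nothing. Let $\gamma_I$ be the variation of the remainder on the interior of $I$.

The outer intervals contribute $O(1/R)$ to $\sum(\gamma_I|I|)^{1/2}$. The inner ones contribute the integral of the step function $(\gamma_I/\delta)^{1/2}$. As $\delta\to0$ this function tends to zero almost everywhere, by Lebesgue's differentiation theorem for the measure $df$, and its square has bounded integral. Given $\epsilon>0$, we may therefore fix $R$ and $\delta$ with $\sum(\gamma_I|I|)^{1/2}\le\epsilon$.

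Divide each $I$ meeting $[-m,m]$ into $1+\lfloor m(\gamma_I|I|)^{1/2}/(4\epsilon)\rfloor$ equal parts, and replace the remainder by its mean on each part. Use zero on the other intervals. This gives a function with at most $m/4+O(\log m)$ linear pieces and error at most $4\epsilon^2/m+O(m^{-2})$. Taking its positive part and normalizing at most doubles the number of pieces and the error. ∎

LEMMA 4.2. *There are a randomized estimate $q$ and a randomized statistic $D\ge0$, not depending on $A$, such that*

(i) *$\xi=(\|q-f\|-D)_+$ satisfies $E\xi\le Cu/k$ uniformly in $f\in\mathcal E_A$;*

(ii) *$D/u\to0$ in probability for each fixed $f\in\mathcal E_A$.*

PROOF. Let $j$ and $K$ range over $\{1,2,4,\dots,k\}$. From the first $\lfloor n/2\rfloor$ observations form the minimum distance estimate $q_j$ of Yatracos [19] in $\mathcal P_m$, with $m=\lceil1/(ju)\rceil$. The sets $\{p>p'\}$, for $p,p'\in\mathcal P_m$, are unions of $O(m)$ intervals. The standard bound [7, Chapters 3, 4 and 6] is therefore
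$$E\|q_j-f\|\le3\inf_{p\in\mathcal P_m}\|p-f\|+C(m/n)^{1/2}.$$
By Lemma 4.1, for fixed $f$ and $j$,
$$\limsup_n u^{-1}E\|q_j-f\|\le Cj^{-1/2}. \tag{4.1}$$

Let $I$ range over those intervals of the grid of mesh $u/K$ which meet $[-n^{1/5},n^{1/5}]$. Each is a union of bins, and there are at most $CKn^{8/15}$ of them. Let $T_K$ replace a function by its average on each $I$ and by zero elsewhere. Put $\hat A=1+\max p_i$. On $\Omega_n$ we have $\max\mu_i\le\hat A\le A+2$. So (3.3) and the tail condition give
$$\|f-T_Kf\|\le2\hat Au/K+Cu/k. \tag{4.2}$$

From the second half of the observations draw two independent Poisson samples of intensity $n_2f$, where $n_2=n/5$. A shortage of observations, here or in Section 3, has probability $O(k^2/n)$; in that case take $D=0$ and any $q$.

Let $N_I,N_I'$ be the counts in $I$, and $\lambda_I$ their mean. Simulate independent Poisson variables $Z_I,Z_I'$ with mean $\nu_I=n_2\int_Iq_j$. We use a statistic introduced for testing in [8]:
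$$S=\sum_I\big(|N_I-Z_I|+|N_I'-Z_I'|-|N_I-N_I'|-|Z_I-Z_I'|\big).$$
Put $\Lambda=\sum_I(1+\nu_I^{1/2})$ and $\psi(x)=5x+(5\Lambda x)^{1/2}$, and define
$$D_{j,K}=\|q_j-T_Kq_j\|+2\hat Au/K+\psi(S_+)/n_2 .$$
Let $D$ be the least of the $D_{j,K}$, and let $q$ be the corresponding $q_j$.

Fix $j,K$ and condition on $q_j$. Write $d_I=|\lambda_I-\nu_I|$, and let $F_\lambda$ be the Poisson distribution function. The conditional mean of $S$ is
$$\bar S=2\sum_I\sum_{x\ge0}\{F_{\lambda_I}(x)-F_{\nu_I}(x)\}^2.$$
Its conditional variance is at most $Cn$, by the Efron–Stein inequality.

The derivative $-\partial F_\lambda(x)/\partial\lambda$ is the Poisson probability of $x$. So when $d_I>0$, the numbers $|F_{\lambda_I}(x)-F_{\nu_I}(x)|/d_I$ form the law of a Poisson variable whose mean is uniform between $\nu_I$ and $\lambda_I$. This law has standard deviation at most $w_I=1+\nu_I^{1/2}+d_I$. It gives mass at least $3/4$ to a set of at most $5w_I$ integers, so the sum of its squared probabilities is at least $1/(10w_I)$. Hence
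$$\sum_I\frac{d_I^2}{5w_I}\le\bar S\le2\sum_Id_I. \tag{4.3}$$
By the Cauchy–Schwarz inequality, $(\sum d_I)^2\le5\bar S(\Lambda+\sum d_I)$. It follows that $\sum d_I\le\psi(\bar S)$.

Now $\|T_Kq_j-T_Kf\|=\sum d_I/n_2$, and $\psi$ is increasing and subadditive. With (4.2) this gives, on $\Omega_n$,
$$\|q_j-f\|-D_{j,K}\le Cu/k+\psi(|S-\bar S|)/n_2 .$$
Always $\Lambda\le Ck^{1/2}n^{23/30}$, so the last term has expectation at most $Ck^{1/4}n^{-11/30}$. Summed over at most $k^2$ pairs $(j,K)$, this is at most $Cu/k$. Since $\xi\le2$ off $\Omega_n$, (i) follows.

For (ii) fix $f,j,K$, and put $X=\|q_j-f\|/u$, which is bounded in probability by (4.1). We have
$$\|q_j-T_Kq_j\|\le2uX+\|f-T_Kf\|,$$
and by (4.3), $S\le2n_2uX+O_P(n^{1/2})$. From $\nu_I^{1/2}\le\lambda_I^{1/2}+d_I^{1/2}$ we get $\Lambda\le CK^{1/2}nu+o_P(nu)$. Therefore
$$D_{j,K}/u\le C(X+K^{1/4}X^{1/2}+1/K)+o_P(1).$$
Choose $K$ large and then, using (4.1), $j$ large. ∎

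Define $\tilde g=q$ if $\|g-q\|\ge2D$, and $\tilde g=g$ otherwise.

THEOREM 4.1. *Uniformly in $f\in\mathcal E_A$, $E\|\tilde g-f\|\le\kappa uJ_h(f)+Cu/k$. For each fixed $f\in\mathcal E_A$, $E\|\tilde g-f\|=o(u)$.*

PROOF. If $\|g-q\|\ge2D$, then $\|q-f\|\le D+\xi$ while $\|g-f\|\ge D-\xi$. Otherwise $\|g-f\|\le3D+\xi$. In both cases
$$\|\tilde g-f\|\le\min\{\|g-f\|+2\xi,\ 3D+\xi\}.$$
The first bound, with Theorem 3.1 and Lemma 4.2(i), gives the first assertion. It also shows that $\|\tilde g-f\|/u$ is at most a constant plus a nonnegative variable whose mean tends to zero. For fixed $f$, the second bound shows that $\|\tilde g-f\|/u\to0$ in probability. Its mean therefore tends to zero. ∎

**5. Conditional expectations of the estimate.** It remains to make the estimate unimodal and continuous. Passing to a nearest unimodal density could double the error. We use instead Wegman's operator $E(\cdot\mid\mathfrak L(m))$, where $\mathfrak L(m)$ is the σ-lattice of intervals containing $m$.

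For integrable $p\ge0$, take the greatest convex minorant of $\int_{-\infty}^xp$ on $(-\infty,m]$ and its least concave majorant on $[m,\infty)$. Let $\Pi_mp$ be the derivative of the resulting function. For $p\in L_2$ this is $E(p\mid\mathfrak L(m))$.

The function $\Pi_mp$ is unimodal at $m$ and has the same integral as $p$. For almost every $x>m$,
$$\Pi_mp(x)=\inf_{m\le y<x}\ \sup_{z>x}\ (z-y)^{-1}\int_y^zp,$$
and a similar formula holds for $x<m$. So $\Pi_m$ preserves order. As in Crandall and Tartar [6],
$$\int(\Pi_mp-\Pi_mf)_+\le\int\{\Pi_m(p\vee f)-\Pi_mf\}=\int(p-f)_+ .$$
Thus $\Pi_m$ is a contraction in $L_1$, and
$$\|\Pi_mp-f\|\le\|p-f\|+\|\Pi_mf-f\|. \tag{5.1}$$

Wegman's description of $\Pi_mf$ controls the last term. Following the idea of Birgé [4], choose a unimodal density whose distribution function $G$ minimizes, to within $1/n$, the uniform distance to the empirical distribution function $F_n$. Let $M_n$ be a mode of it. The choice can be made measurably from a countable dense family.

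LEMMA 5.1. *For every $f\in\mathcal E_A$, $E\|\Pi_{M_n}f-f\|\le Cn^{-1/2}$.*

PROOF. Let $f$ have mode $M$ and distribution function $F$. Suppose $m=M_n>M$; the case $m<M$ is symmetric, and $\Pi_Mf=f$.

By Theorem 3.1 of [18] and its proof, there is an interval $[a,m]$ outside which $\Pi_mf=f$. On it $\Pi_mf$ is the average of $f$, and $f-\Pi_mf$ is first nonnegative and then nonpositive. That theorem is stated for $m$ in the support of $f$. The description holds for every $m>M$, because the greatest convex minorant of a function that is convex and then concave follows the function and then a single chord.

Thus $\|\Pi_mf-f\|$ is twice the greatest height of $F$ above its chord over $[a,m]$. The function $G$ is convex there and lies below its own chord. Hence
$$\|\Pi_mf-f\|\le4\sup|F-G|\le8\sup|F_n-F|+4/n .$$
The Dvoretzky–Kiefer–Wolfowitz inequality finishes the proof. ∎

DEFINITION 5.1. Let $g^\circ$ be the average of $\tilde g$ over all the auxiliary randomization. The estimate $f_n^*$ is the convolution of $\Pi_{M_n}g^\circ$ with the uniform density on $[-1/n,1/n]$.

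Clearly $f_n^*$ is a continuous density. To see that it is unimodal, put $p=\Pi_{M_n}g^\circ$. The derivative of $f_n^*$ is proportional to $p(x+1/n)-p(x-1/n)$. This is nonnegative for $x<M_n-1/n$, nonpositive for $x>M_n+1/n$, and nonincreasing in between.

Averaging does not increase the risk. Convolution is a contraction and moves $f$ by at most $2A/n$. With (5.1) and Lemma 5.1 we obtain, uniformly in $f\in\mathcal E_A$,
$$R(f_n^*,f)\le E\|\tilde g-f\|+Cn^{-1/2}. \tag{5.2}$$

**6. Efficiency.** We first collect the upper bounds and then show that the first of them cannot be improved.

THEOREM 6.1. *Let $A>0$. If $f_n,f\in\mathcal E_A$ and $\|f_n-f\|\to0$, then*
$$\limsup n^{1/3}R(f_n^*,f_n)\le\kappa J(f).$$
*For each fixed $f\in\mathcal E_A$, $n^{1/3}R(f_n^*,f)\to0$.*

PROOF. Combine (5.2), Theorem 4.1 and Lemma 3.1. ∎

For $f_0$ unimodal at $M$, let $\mathcal N(f_0,\delta)$ be the set of densities $f$ which are unimodal at $M$ and satisfy $|f-f_0|\le\delta f_0$ almost everywhere.

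THEOREM 6.2. *For every unimodal density $f_0$, every $\delta>0$ and every sequence of estimates $g_n$,*
$$\liminf n^{1/3}\sup_{f\in\mathcal N(f_0,\delta)}R(g_n,f)\ge\kappa J(f_0).$$

PROOF. Fix $s\in[-1,1]$, $T>0$, $\eta\in(0,\frac12)$ and a positive integer $K$. For $i=0,\dots,K$ choose a finitely supported prior $\pi_i$ on $\Theta(i)$ whose Gaussian Bayes risk is at least $(1-\eta)\rho_s(i)$.

Put $n'=n+n^{3/4}$, and in this proof let $h=T(n')^{-1/3}$. For $B=(jh,(j+1)h)$ let $a_B$ be the infimum and $V_B$ the oscillation of $f_0$ on $B$. When $a_B>0$ put
$$\sigma_B=\{a_B/(n'h)\}^{1/2},\qquad v_B=V_B/\sigma_B.$$
Call $B$ *active* if its closure omits $M$, $1/K\le a_B\le K$ and $v_B\le K$. The active intervals have total length at most $K$.

Define a random function $\varphi$ as follows. Off the active intervals, $\varphi=f_0$. On an active $B$, $\varphi=a_B+\sigma_B\theta_B(t)$, where $t\in(0,1)$ is the relative position in $B$ measured toward $M$. The $\theta_B$ are independent with laws $\pi_{\lfloor v_B\rfloor}$.

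Then $\varphi$ is unimodal at $M$, and $|\varphi-f_0|\le O(n^{-1/3})f_0$ uniformly. The integral $Z=\int\varphi$ equals $1+O(n^{-1/3})$ and has variance $O(1/n)$. For large $n$, every possible value of $f=\varphi/Z$ belongs to $\mathcal N(f_0,\delta)$.

Observe a Poisson process of intensity $n'\varphi$. It has fewer than $n$ points with probability $O(n^{-1/2})$, and in that case put $\hat\varphi=0$. Otherwise apply $g_n$ to $n$ of the points chosen at random, and put $\hat\varphi=(EZ)g_n$. Since $g_n$ has mass one,
$$\int\ell_s(\hat\varphi-\varphi)\le(EZ)\|g_n-f\|+2|Z-EZ|.$$
Averaging over the prior,
$$E\int\ell_s(\hat\varphi-\varphi)\le(1+o(1))\sup_{f\in\mathcal N(f_0,\delta)}R(g_n,f)+O(n^{-1/2}). \tag{6.1}$$

In the coordinate $t$, the process on an active $B$ has intensity $\lambda+\lambda^{1/2}\theta_B$, where $\lambda=\lambda_B=n'ha_B$. Let $\beta(\lambda,\pi)$ be the Bayes risk in this Poisson experiment under the loss $\int\ell_s$. By independence of the intervals and because $\ell_s\ge0$, the left side of (6.1) is at least
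$$\sum_{B\text{ active}}h\sigma_B\,\beta(\lambda_B,\pi_{\lfloor v_B\rfloor}). \tag{6.2}$$

Under $\theta=0$, as $\lambda\to\infty$, the log likelihood ratios
$$\int\log(1+\lambda^{-1/2}\theta)\,dN-\lambda^{1/2}\int\theta$$
converge in law to $\int\theta\,dW-\frac12\int\theta^2$, jointly for finitely many $\theta$. The Bayes risk of a finite prior is the expectation under $\theta=0$ of
$$\inf_a\sum_\theta\pi(\theta)L_\theta\int\ell_s(a-\theta),$$
where $L_\theta$ is the likelihood ratio and $a$ ranges over functions with values in $[0,K]$. This is a nonnegative continuous function of the $L_\theta$. By Fatou's lemma, $\beta(\lambda,\pi_i)\ge(1-2\eta)\rho_s(i)$ for all $i\le K$ and all large $\lambda$. This applies to every active $B$, because $\lambda_B\ge n'h/K\to\infty$.

For almost every $x$ with $f_0(x)>0$, the interval $B$ containing $x$ satisfies
$$a_B\to f_0(x),\qquad v_B\to v(x):=T^{3/2}|f_0'(x)|f_0(x)^{-1/2}.$$
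Also $\sigma_B=(n')^{-1/3}(a_B/T)^{1/2}$. By (6.1), (6.2) and Fatou's lemma, the lower limit in the theorem is at least
$$(1-2\eta)\int_{\{1/K<f_0<K,\ v<K\}}(f_0/T)^{1/2}\,\rho_s\big((v-2)_+\big)\,dx .$$
Let $\eta\to0$ and $K\to\infty$, and then let $T\to\infty$. By Lemma 2.1 the integrand tends to $\kappa_s|f_0f_0'|^{1/3}$. Fatou's lemma gives the bound $\kappa_sJ(f_0)$, and $s$ was arbitrary. ∎

COROLLARY 6.1. *If $f_0\in\mathcal E_A$ for some $A$, then*
$$\lim_{\delta\to0}\liminf_n\,\inf_{g_n}\sup_{f\in\mathcal N(f_0,\delta)}n^{1/3}R(g_n,f)=\lim_{\delta\to0}\limsup_n\sup_{f\in\mathcal N(f_0,\delta)}n^{1/3}R(f_n^*,f)=\kappa J(f_0).$$

PROOF. For $\delta\le1$ the members of $\mathcal N(f_0,\delta)$ belong to $\mathcal E_{2A}$ and lie within $\delta$ of $f_0$ in $L_1$. Theorem 6.1 and a diagonal argument give the upper bound. Theorem 6.2 gives the lower bound. ∎

COROLLARY 6.2. *Let $HL>1$, and let $\Psi$ be given by* (1.1). *Then*
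$$n^{1/3}\inf_{g_n}\sup_{f\in\mathcal D(H,L)}R(g_n,f)\to\kappa\Psi(HL),\qquad n^{1/3}\inf_{g_n}\sup_{f\in\mathcal U(H,L)}R(g_n,f)\to2^{1/3}\kappa\Psi(HL).$$
*The maximal risks of $f_n^*$, multiplied by $n^{1/3}$, have the same limits.*

PROOF. Each class is contained in some $\mathcal E_A$ and is compact in $L_1$ by Helly's theorem. By Theorem 6.1, the upper limit of the normalized maximal risk of $f_n^*$ is at most $\kappa$ times the supremum of $J$ over the class.

For $t>-1$ let
$$I(t)=\int_0^1\frac{y\,dy}{(1+ty)^2}=t^{-2}\Big\{\log(1+t)-\frac t{1+t}\Big\}.$$
Let $f\in\mathcal D(H,L)$ and put $y=f/H$. Hölder's inequality gives
$$J(f)^3\le H^2\int_0^L\frac{|yy'|}{(1+ty)^2}\,dx\ \Big\{\int_0^L(1+ty)\,dx\Big\}^2\le I(t)(HL+t)^2. \tag{6.3}$$
Equality holds if $y$ falls absolutely continuously from 1 to 0 on $[0,L]$ with $-dx/dy$ proportional to $y(1+ty)^{-3}$.

For this profile, the average of $y$ over $[0,L]$ is the mean of the law on $[0,1]$ with density proportional to $y(1+ty)^{-3}$. That mean is continuous in $t$. It tends to 1 as $t\downarrow-1$ and to 0 as $t\to\infty$. For some $t$ it equals $1/(HL)$, and then $Hy$ is a density. Hence the maximum of $J$ over $\mathcal D(H,L)$ is $\Psi(HL)$.

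For $f\in\mathcal U(H,L)$ the first integral in (6.3) is at most $2I(t)$. Equality is attained by compressing the extremal profile to half its length and joining it to its mirror image. So the maximum of $J$ over $\mathcal U(H,L)$ is $2^{1/3}\Psi(HL)$.

For the lower bounds, let $1/L<H'<H$, and let $f_0$ be the extremal density for $H'$ and $L$. For small $\delta$, $\mathcal N(f_0,\delta)$ lies in the corresponding class with bound $H$. Apply Theorem 6.2 and let $H'\uparrow H$. This is legitimate because $\Psi^{3/2}$, a minimum of affine functions, is concave and hence continuous on $(1,\infty)$. ∎

REMARK. If estimates may be arbitrary integrable functions, the minimax values in Corollaries 6.1 and 6.2 hold with $\kappa_0$ in place of $\kappa$. Indeed, for $s=0$ the proof of Theorem 6.2 does not use the mass of $g_n$. For the upper bound use $g_0$ of Section 3, for which (3.5) holds with $\kappa_0$. Replace it by zero when its mass exceeds 2; this bounds the error and never increases it. I do not know whether $\kappa_0=\kappa$.
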